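# Distance-Free Muon with Several Star Centers: Tight Lower Bounds in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-Free Muon minimizes an $L$-smooth star-convex function at rate $\widetilde O(LD^2/T)$ in any norm, where $D$ is the distance to the star center. Its analysis allows the center to change from one point to the next, whereas the analyses of accelerated methods need a single center. We show that this difference determines the optimal rate. Call a function $K$-star-convex if, at every point, the star-convexity inequality holds toward one of $K$ fixed global minimizers. For $K\ge16$, the deterministic minimax error after $T$ value-and-gradient queries is $\Theta(LD^2/T)$ in every normed space of dimension at least $T+17$, with absolute constants. Distance-Free Muon is therefore optimal on this class up to its logarithmic factor. Three centers already force error $\Omega(LD^2/T^{4/3})$ in Euclidean space, where one center permits $\widetilde O(LD^2/T^2)$. We also show that, even with one center, $D$ cannot be replaced by the distance to the nearest minimizer.

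## 1 Introduction

Muon takes its direction from a linear minimization oracle and leaves the step length to a scalar rule (Jordan et al., 2024; Kovalev, 2025). Demidovich et al. (2026) proposed a rule that needs neither the distance to a solution nor a boundedness assumption. Their method, Distance-Free Muon (DF-Muon), has error $O(LD^2\log T/T)$ on smooth star-convex functions in an arbitrary norm.

Whether this rate can be improved appears to depend on the norm. For the spectral norm of very large matrices, it is optimal up to logarithms (Guzmán and Nemirovski, 2015). In Euclidean space, star-convex functions can be minimized at rate $\widetilde O(LD^2/T^2)$ (Hinder et al., 2020).

This comparison misses a feature of DF-Muon. Accelerated proofs track the distance from an auxiliary sequence to the star center. The Lyapunov function of DF-Muon tracks the distance to the *initialization*, and the center enters only through a comparison radius. The proof therefore survives if different points are attracted to different minimizers. This is a natural relaxation when minimizers are not unique.

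One might expect a bounded number of centers to cost an accelerated method only a constant factor. We prove that a bounded number of centers removes acceleration altogether.

**Contributions.**

1. **A tight lower bound in every norm.** With sixteen centers, every deterministic first-order method has worst-case error $\Omega(LD^2/T)$ (Theorem 4.1). DF-Muon matches this up to $\log T$, and a simple variant matches it up to a constant (Theorem 3.1).

2. **Three centers break the accelerated rate.** In Euclidean space, three centers force error $\Omega(LD^2/T^{4/3})$ (Theorem 5.1).

3. **The distance must be measured to a center.** For ordinary star-convex functions, no dimension-free guarantee that tends to zero can be stated in terms of $L$ and the distance to the solution set (Proposition 5.2).

## 2 Problem Setup and Assumptions

Let $\mathcal E$ be a finite-dimensional real space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We minimize a differentiable $f:\mathcal E\to\mathbb R$ with minimum value $f^\star$, starting from $x_0$. The Euclidean norm is written $|\cdot|$.

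**Assumption 2.1 (Smoothness).** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Assumption 2.2 ($K$-star-convexity).** There are global minimizers $x_1^\star,\dots,x_K^\star$, called centers, with $\|x_i^\star-x_0\|\le D$ and
$$f(x)-f^\star\le\max_{1\le i\le K}\langle\nabla f(x),x-x_i^\star\rangle\qquad\text{for all }x.$$

The case $K=1$ is star-convexity, and the class grows with $K$. For every $K$, Assumption 2.2 implies
$$f(x)-f^\star\le\langle\nabla f(x),x-x_0\rangle+D\|\nabla f(x)\|_*.\tag{1}$$

A *$T$-query method* is a deterministic algorithm that adaptively queries $T\ge1$ arbitrary points, receives $f$ and $\nabla f$ at each, and outputs a point $\hat x$. It may know $L$, $D$, $K$, $T$ and $f^\star$. In the proofs we count $\hat x$ as query $T+1$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Result map.**

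| Centers | Geometry | Lower bound | Upper bound |
|---|---|---|---|
| $K=1$ | Euclidean | $LD^2/T^2$ (classical) | $LD^2\log^2T/T^2$ (Hinder et al.) |
| $K\ge3$ | Euclidean | $LD^2/T^{4/3}$ (Theorem 5.1) | $LD^2/T$ (Theorem 3.1) |
| $K\ge16$ | every norm | $LD^2/T$ (Theorem 4.1) | $LD^2/T$ (Theorem 3.1) |

## 3 Distance-Free Muon with Several Centers

DF-Muon uses the recentered update
$$x_{k+1}=x_0+(1-\beta_k)(x_k-x_0)+\beta_kR_ks_k,\qquad s_k\in\arg\min_{\|s\|\le1}\langle m_{k+1},s\rangle.\tag{2}$$
Here $m_{k+1}$ is a momentum average, $\beta_k$ is constant, and $R_k$ minimizes a regularized smoothness majorant. The majorant contains a distance certificate built from freely chosen weights $\omega_k\ge0$.

**Theorem 3.1 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold with any $K$.*

*(a) DF-Muon with $d_0=0$ and $\omega_k=0$ satisfies the bounds of Demidovich et al. (2026, Theorem 5.1), under the parameter conditions stated there. In particular, their parameter choice gives error $O(LD^2\log(T+1)/T)$.*

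*(b) Update (2) with $m_{k+1}=\nabla f(x_k)$, $\beta_k=2/(k+3)$ and $R_k=(k+2)\|\nabla f(x_k)\|_*/(12L)$ satisfies*
$$f(x_T)-f^\star\le\frac{12LD^2}{T+2}.$$

The proof is in Appendix A. Both parts use the Lyapunov function of Demidovich et al., and part (b) adds the usual conditional-gradient schedule (Jaggi, 2013). Neither method needs $D$ or $K$. We record the theorem as the benchmark for the lower bounds.

## 4 Sixteen Centers: No Acceleration in Any Norm

**Theorem 4.1 (Tight lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L,D>0$, and let $\mathcal E$ be any normed space of dimension at least $T+17$. For every $T$-query method, there is an $f$ satisfying Assumptions 2.1 and 2.2 with $K=16$ such that*
$$f(\hat x)-f^\star\ge c\,\frac{LD^2}{T}.$$

Thus no choice of radius, momentum, direction or line search improves the order of Theorem 3.1(b). For $n\times n$ matrices, the bound holds for all $T\le n^2-17$.

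The proof is in Appendix C. Sixteen points surround a ball in $\mathbb R^{15}$. It therefore suffices to build a function on $\mathbb R^{15}$ whose gradient stays bounded away from zero, but whose value a method can lower by only $O(1)$ per query.

A hidden winding valley is not enough. Smoothness forces a valley of depth $H$ to have width at least of order $\sqrt H$, and a method can follow its walls in long strides. We let the valley open into wide *rooms*. The walls of a room reveal nothing about where its narrow exit lies. A new shallow valley crosses the floor toward that exit, and this valley in turn passes through smaller rooms. With doubly exponential scales, the costs in length and curvature are summable, so no logarithm is lost.

**Remark 4.2 (Fixed dimension).** The additional dimensions serve only to make all sixteen centers global minimizers. Under condition (1), with one minimizer within distance $D$, the lower bound holds for all $T$ in every normed space of dimension at least $15$. This includes $4\times4$ matrices. The construction also shows that deterministic methods need $\Omega(L(f(x_0)-f^\star)/\varepsilon^2)$ value-and-gradient queries to find an $\varepsilon$-stationary point of a smooth function on $\mathbb R^{15}$.

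## 5 Fewer Centers in Euclidean Space

**Theorem 5.1 (Three centers).** *Let $L,D>0$, and let $\mathcal E$ be Euclidean of dimension at least $CT$. For every $T$-query method, there is an $f$ satisfying Assumptions 2.1 and 2.2 with $K=3$ such that*
$$f(\hat x)-f^\star\ge c\,\frac{LD^2}{T^{4/3}}.$$

The classical lower bound uses a chain of $M$ hidden coordinates, reveals one per query, and gives error $LD^2/M^2$. Three centers surround a disc in a plane. In that plane we place a search problem that must be solved to reveal each coordinate. Each search costs $\Omega(\sqrt M)$ queries, and all searches share the same plane. Hence $T$ can be of order $M^{3/2}$.

For convex functions, every minimizer is a center, so DF-Muon adapts to the nearest one. This property cannot be extended to star-convex functions.

**Proposition 5.2 (Nearest minimizer).** *Let $L,d>0$, and let $\mathcal E$ be Euclidean of dimension at least $CT$. For every $T$-query method, there is an $L$-smooth star-convex $f$ with a global minimizer within distance $d$ of $x_0$, a center within distance $CTd$, and*
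$$f(\hat x)-f^\star\ge cLd^2.$$

The initial error is at most $Ld^2/2$, so the method gains at most a constant factor. Both results are proved in Appendix D.

## 6 Related Work

**Muon and star-convexity.** Kovalev (2025) analyzed Muon with weight decay on star-convex functions, using a radius that depends on the solution. Demidovich et al. (2026) removed that input. Our question comes from the way their scalar search uses the center.

**Acceleration beyond convexity.** Hinder et al. (2020) and Wang and Wibisono (2023) accelerate under quasar-convexity with one center. The aiming condition of Liu et al. (2023) lets the reference minimizer vary, but ties it to the projection onto the solution set. Hermant (2026) studies acceleration for Polyak–Łojasiewicz functions under an aiming condition.

**High-dimensional lower bounds.** Guzmán and Nemirovski (2015) rule out acceleration in $\ell_\infty$-type geometries. Carmon et al. (2020) and Yue et al. (2023) do so for stationarity and for Polyak–Łojasiewicz functions. Their instances have dimension growing with $T$, so surrounding them with centers does not give a bounded $K$. Appendix D uses the chain and resisting-rotation techniques of Nemirovski and Yudin (1983) and Carmon et al. (2020).

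**Low-dimensional lower bounds.** The idea of hiding a descending path in a background that slopes back toward its entrance is taken from Vavasis (1993). It was developed by Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). In our normalization, these planar constructions give at best the rate $T^{-2}$. The nested rooms are what take us to $T^{-1}$. Chewi et al. (2023) prove an $\varepsilon^{-2}$ stationarity bound in one dimension for deterministic methods without function values. They ask for the same bound, with values and randomization, in logarithmic dimension. Remark 4.2 allows values in constant dimension, but does not treat randomization.

## 7 Conclusion

The analysis of DF-Muon tolerates several star centers. With sixteen centers, its rate can be improved by a logarithm and no further, whatever the norm. Three centers already exclude the accelerated rate.

Our lower bounds concern deterministic methods, and their constants are not optimized. We do not determine the exact Euclidean exponent for $2\le K\le15$. In particular, it remains open whether two centers allow full acceleration.

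## Appendix A. Proof of the Upper Bound

**Part (a).** Demidovich et al. use star-convexity in three places.

- Their Lemma C.1 shows that $d_k\le D$. With $\omega_k=0$, we have $d_k=0$.
- Their Lemma C.3 uses a vector $u^\star$ with $\|u^\star\|\le D$ and $\langle\nabla f(x_k),x_0+u^\star-x_k\rangle\le f^\star-f(x_k)$. Its conclusion does not contain $u^\star$. At step $k$ we may therefore take $u^\star=x_i^\star-x_0$, where $i$ attains the maximum in Assumption 2.2.
- Their bound on the initial error follows here from smoothness, which gives $f(x_0)-f^\star\le LD^2/2$.

The rest of their proof is unchanged.

**Part (b).** Put $y_k=x_k-x_0$, $g_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f^\star$. Smoothness, inequality (1) and convexity of $\|\cdot\|^2$ give
$$\Delta_{k+1}\le(1-\beta_k)\Delta_k+\beta_k\|g_k\|_*(D-R_k)+L\beta_k^2\big(R_k^2+\|y_k\|^2\big),$$
$$\|y_{k+1}\|^2\le(1-\beta_k)\|y_k\|^2+\beta_kR_k^2.$$
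Let $\mu_k=4L/(k+1)$, $\nu_k=6L/(k+2)$ and $P_k=\Delta_k+\mu_k\|y_k\|^2$. Then
$$L\beta_k^2\le(1-\beta_k)(\mu_k-\mu_{k+1}),\qquad \mu_{k+1}+L\beta_k\le\nu_k,\qquad\|g_k\|_*=2\nu_kR_k.$$
Consequently,
$$P_{k+1}\le(1-\beta_k)P_k+\beta_k\nu_k(2DR_k-R_k^2)\le\frac{k+1}{k+3}P_k+\frac{12LD^2}{(k+2)(k+3)}.$$
Multiplying by $(k+2)(k+3)$ and summing gives $(T+1)(T+2)P_T\le2\Delta_0+12TLD^2\le12(T+1)LD^2$. ∎

## Appendix B. Auxiliary Constructions

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $S'>0$ on $(0,1)$ and $S(1/2)=1/2$. Define
$$\psi(x)=\int_{-\infty}^xS,\qquad B(r)=1-S(r-1).$$
The function $\psi$ is convex and satisfies $x-1\le\psi(x)\le x\psi'(x)$. The cutoff $B$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Moreover, $|B'|\ge c$ wherever $B\in[1/8,3/4]$.

### B.1 Turning centers into minimizers

**Lemma B.1.** *Let $A,N\ge1$, and let $F\in C^2(\mathbb R^r)$ satisfy $\|\nabla^2F\|\le A$ and $|\nabla F|^2\le AN$. Suppose that $F\le AN$ at the points $0,c_1,\dots,c_K$, and that*
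$$F(y)\le\max_i\langle\nabla F(y),y-c_i\rangle\qquad\text{whenever }F(y)>0.\tag{3}$$
*Define*
$$f(y,h)=N\psi\big(F(y)/N-A\,S(h/\sqrt N)\big).$$
*Then $f$ is $CA^2$-smooth and $K$-star-convex with centers $(c_i,\sqrt N)$. Its minimum is $0$ and is also attained at $(0,\sqrt N)$. At $h=0$, we have $\partial_hf=0$, the pair $(f,\nabla f)$ is determined by $(F,\nabla F)$, and $F\ge2N$ implies $f\ge N$.*

*Proof.* Let $G=F-AN\,S(h/\sqrt N)$. Then $\|\nabla^2G\|\le CA$ and $|\nabla G|^2\le CA^2N$. This bounds
$$\nabla^2f=\psi'(G/N)\nabla^2G+\psi''(G/N)\nabla G\nabla G^\top/N.$$
Where $G\le0$, both $f$ and $\nabla f$ vanish. This includes the stated minimizers.

Where $G>0$, we have $F\ge G>0$. Since $(h-\sqrt N)\partial_hG\ge0$, inequality (3) gives
$$f\le\psi'(G/N)\,F\le\max_i\big\langle\nabla f,(y,h)-(c_i,\sqrt N)\big\rangle.$$
The remaining claims follow from $S(0)=S'(0)=0$ and $\psi(2)\ge1$. ∎

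In each application, $A$ is an absolute constant, $|c_i|\le CN$, and every query has $h=0$ and $F\ge2N$. The error divided by $LD^2$ is then at least $c/N$. Rescaling the argument and the values preserves this ratio and gives any prescribed $L$ and $D$.

### B.2 A background with a valley

For $(t,u)\in\mathbb R\times\mathbb R^k$, we call $t$ time and write $\langle u\rangle=\sqrt{1+|u|^2}$. The background is
$$b(t,u)=t+2\psi(\langle u\rangle-t).$$
It is convex and nonnegative, has bounded gradient and Hessian, and equals $t$ where $\langle u\rangle\le t$.

We will subtract a depth function $\Phi$ from $b$. Call $\Phi$ *admissible* if $\partial_t\Phi\ge0$ for $t\le0$, and $\langle\nabla_u\Phi,u\rangle\le0$ wherever $\langle u\rangle>t$. Call a point *regular* if $t\le0$, or if one of the following holds with fixed constants:

- (R1) $|\nabla_u\Phi|\ge c$.
- (R2) $\partial_t\Phi\ge2-C|\nabla_u\Phi|$.
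- (R3) $\partial_t\Phi\le\frac12+C|\nabla_u\Phi|$, and either $|u|\ge1$ or $t\ge2$.

**Lemma B.2.** *Let $G=b-\Phi$.*

*(a) If $\Phi$ is admissible, then $|\nabla G|\ge c$ at every regular point.*

*(b) If $\Phi$ is supported in the ball $|y|\le CN$, where $N\ge1$, then for all $y=(t,u)$,*
$$\langle\nabla G(y),y\rangle\ge b(y)-CN\big(1+|\nabla G(y)|\big).$$

*Proof.* (a) With $a=S(\langle u\rangle-t)$, we have $\nabla b=(1-2a,\,2au/\langle u\rangle)$. If $t\le0$, then $a=1$ and $\partial_tG\le-1$.

Otherwise let $\delta=|\nabla_uG|$. Admissibility gives $\delta^2\ge|\nabla_ub|^2+|\nabla_u\Phi|^2$. We may assume that $\delta$ is below a small constant, so (R1) fails. Under (R2), $\partial_tG\le-1+C\delta\le-1/2$. Under (R3), we have $a\le\delta$ if $|u|\ge1$, and $a=0$ otherwise. Hence $\partial_tG\ge1/2-C\delta\ge1/4$.

(b) Inside the ball, use $b\le CN$ and the Cauchy–Schwarz inequality. Outside it, $G=b$, and convexity gives $\langle\nabla b(y),y\rangle\ge b(y)-b(0)$. ∎

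## Appendix C. Proofs for Sixteen Centers

Throughout this appendix, $u\in\mathbb R^{14}$.

### C.1 Rooms and the hidden path

Let $Q_0$ be a large integer, fixed as an absolute constant. For $n\ge1$, set $M_n=\lceil Q_{n-1}^{0.1}\rceil$ and $Q_n=M_nQ_{n-1}$, so that $Q_{n-1}^{1.1}\le Q_n\le2Q_{n-1}^{1.1}$. Define a radius, a clearance and a width by
$$R_n=Q_n^{0.9},\qquad X_n=Q_n^{0.82},\qquad W_n=(2Q_n)^{2/3}.$$
For large $Q_0$ and all $n\ge0$,
$$2W_{n+1}<X_n<R_n,\qquad20R_n\le X_{n+1},\qquad\sum_{j\ge1}\frac{40R_j}{Q_{j-1}}\le1.\tag{4}$$

**Rooms.** A room of level $0$, or *leaf*, is a time interval of length $Q_0$. A room of level $n\ge1$ is a concatenation of intervals in the order
$$\text{lead-in},\ \text{corridor},\ \text{child},\ \text{corridor},\ \dots,\ \text{child},\ \text{corridor},\ \text{lead-out}.$$
Its $M_n$ children are rooms of level $n-1$, and each other piece has length $10R_n$. It contains $Q_n/Q_0$ leaves. Its length $\ell_n$ satisfies $\ell_n/Q_n\le\ell_{n-1}/Q_{n-1}+40R_n/Q_{n-1}$, so $\ell_n\le2Q_n$ by (4).

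Let $m\ge1$ be the least level with $Q_m\ge Q_0(T+1)$. The *root* is a room of level $m$ that starts at time $-1$. We prolong its lead-out to $+\infty$. Put
$$N=7Q_0(T+1),$$
and let $\theta_i$ be the time at which the $i$th leaf ends.

The first $T+1$ leaves lie in at most $2Q_0(T+1)/Q_{m-1}$ children of the root. Each child, together with the corridor before it, has length at most $3Q_{m-1}$. The lead-in has length at most $Q_{m-1}$. Therefore
$$\theta_{T+1}+1\le N\le7Q_m.\tag{5}$$

**Waypoints.** Each room $I$ has an *anchor* $q_I\in\mathbb R^{14}$ and an *exit*. The anchor of the root is $0$, and the exit of a leaf is its anchor. For a room $J$ of level $n\ge1$, the *waypoints of $J$* are the anchors of its children and its own exit. They will be chosen in the ball of radius $R_n$ about $q_J$.

The path $p(t)$ equals the anchor on each lead-in and each leaf, and equals the exit on each lead-out. Each corridor of $J$ carries it from its current position $v^-$ to the next waypoint $v$ of $J$:
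$$p(t)=v^-+(v-v^-)\,S\big((t-t_0)/(10R_n)\big),$$
where $t_0$ is the start of the corridor. By induction, $|p(t)-q_J|\le2R_n$ on $J$. On the corridors of $J$, we have $|p'|\le C$ and $|p''|\le C/R_n$.

### C.2 The landscape

For each $s\in[-1,3N]$, we define a *tube* $\chi_s(t,u)\in[0,1]$ born at time $s$. At time $t\ge s$, its width and its *narrow profile* are
$$w=\big(1+\psi(t-s-1)\big)^{2/3},\qquad U_s=B\big(|u-p(t)|/w\big).$$
Thus $w=1$ for $t-s\le1$. In general,
$$c(1+t-s)^{2/3}\le w\le\max\{1,t-s\}^{2/3},\qquad 0\le w'\le1,\qquad |w''|\le C/w.$$

If no room of positive level contains $t$ and starts after $s$, set $\chi_s=U_s$. Otherwise, let $I=[t^-,t^+]$ be the largest such room, and let $n$ be its level. We say that $I$ *governs* the tube at time $t$. Put
$$r(t)=4R_nS\Big(\frac{t-t^-}{R_n}-1\Big),\qquad\varphi(t)=S\Big(\frac{t-t^+}{R_n}+1\Big),$$
and define the *wide profile* and the tube by
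$$V_s=B\Big(\frac{|u-q_I|}{w+r(t)}\Big),\qquad\chi_s=(1-\varphi)V_s+\varphi U_s.$$

The tube widens during the lead-in of $I$. It then ignores the path until the lead-out, where it fades back to its narrow profile. It agrees with $U_s$ to all orders at both ends of $I$, so it is smooth. Finally, set
$$\Phi(t,u)=4\big(1-S(t/N-4)\big)\int_{-1}^{3N}S(t-s)\,\chi_s(t,u)\,ds,\qquad F=6N+b-\Phi.$$

We record two width bounds for $t\le5N$, beyond which $\Phi=0$.

- A tube born in a room of level $n$ has $w\le W_n$ while $t$ stays in that room. The exception is the prolonged lead-out of the root, where $w\le W_{m+1}$ by (5).
- A tube governed by a room of level $n$ was born in the parent of that room. Hence $w\le W_{n+1}<R_n$.

**Lemma C.1.** *For every choice of waypoints, $\|\nabla^2F\|\le C$ and $|\nabla F|^2\le CN$. Moreover, $|\nabla F|\ge c$ wherever $F>0$.*

*Proof.* **Smoothness.** The profile $U_s$ has nonzero weight on a corridor of a room $J$ only if the tube was born in $J$. The width bounds therefore give $|p''|\le C/w$ wherever $p''$ enters $\chi_s$. They also give
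$$|r'|\le C,\qquad|r''|+|\varphi'|\le C/w,\qquad|\varphi''|\le C/w^2.$$
Hence $|\nabla\chi_s|\le C/w$ and $\|\nabla^2\chi_s\|\le C/w^2$. The factor $S(t-s)$ varies only where $w=1$. For $t\le5N$,
$$\int_{-1}^tw^{-2}\,ds\le C,\qquad\int_{-1}^tw^{-1}\,ds\le CN^{1/3}.$$
The integral defining $\Phi$ is at most $CN$, and the cutoff in front of it varies on scale $N$. Both upper bounds follow.

**Admissibility.** During the lead-in of the root, $p=0$. There $\Phi$ is nondecreasing in $t$ and is a nonincreasing function of $|u|$. Afterward $t\ge10R_m-1$, and on the support of $\Phi$ we have
$$\langle u\rangle\le1+3R_m+2(t+1)^{2/3}\le t.$$
So $\Phi$ is admissible, and it is supported in a ball of radius $CN$.

**Regularity.** Fix $(t,u)$. Let $\rho=|u-p(t)|$ and $\nu=(u-p(t))/\rho$, with $\nu$ an arbitrary unit vector if $\rho=0$. We claim that every tube satisfies
$$\partial_\nu\chi_s\le0,\qquad\partial_t\chi_s\le C|\partial_\nu\chi_s|,\qquad\text{and}\qquad|\partial_t\chi_s|\le C|\partial_\nu\chi_s|\ \text{ if }\rho\le2.\tag{6}$$

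In a governing room, $|p-q_I|\le r/2$. Where $\nabla V_s\ne0$, we have $|u-q_I|\ge r$, so the angle between $u-q_I$ and $\nu$ is at most $30^\circ$. Also, $p'$, $w'$ and $r'$ are bounded. Each profile $Z\in\{U_s,V_s\}$ therefore satisfies $\partial_\nu Z\le0$ and $|\partial_tZ|\le C|\partial_\nu Z|$.

The only other term in $\partial_t\chi_s$ is $\varphi'(U_s-V_s)$. It is nonpositive, because $V_s=1$ on the support of $U_s$ during the lead-out. It vanishes when $\rho\le2$, because by then $w>2$. This proves (6).

All the derivatives $\partial_\nu\chi_s$ have the same sign, so (6) can be integrated over $s$. Tubes with $0\le t-s\le1$ equal $B(\rho)$. For $0<t\le3N$, we obtain
$$|\nabla_u\Phi|\ge c|B'(\rho)|,\qquad\partial_t\Phi\le4B(\rho)+C|\nabla_u\Phi|.$$
If $\rho\le2$, we also obtain $\partial_t\Phi\ge4B(\rho)-C|\nabla_u\Phi|$. Thus (R2) holds if $B(\rho)\ge3/4$, (R1) holds if $B(\rho)\in[1/8,3/4]$, and (R3) holds if $B(\rho)\le1/8$. For the last case, note that $|u|<1$ and $t<2$ would force $B(\rho)=1$.

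For $t>3N$, the term containing $S'(t-s)$ vanishes unless $t<3N+1$ and $\rho<2$. Outside that set, (R3) holds, since the final cutoff is nonincreasing. Inside it, $b=t$, and every tube with $w\ge2$ equals $1$. There
$$F\le6N+(3N+1)-4(3N-C)<0.$$
Every point with $F>0$ is therefore regular, and Lemma B.2(a) applies. ∎

### C.3 The resisting oracle

After receiving query $(t_i,u_i)$, the oracle chooses, in time order, all remaining waypoints up to and including the anchor of leaf $i$. It then answers the query. After query $T+1$, it chooses all the other waypoints.

Consider a waypoint $v$ of a room $J$ of level $n$, whose corridor starts at $v^-$. The oracle chooses $v$ so that, for every query $u_j$ received so far:

- (A) $|u_j-v|\ge X_n$.
- (B) If $|u_j-v^-|\ge X_{n-1}$, then $u_j$ is at distance more than $2W_n$ from the segment $[v^-,v]$.

**Lemma C.2.** *Such a choice always exists.*

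*Proof.* Suppose that $J$ is not the root. By (A), all queries received before $q_J$ was chosen are at distance at least $X_{n+1}\ge20R_n$ from $q_J$. They impose no constraint, because the segment stays within $2R_n$ of $q_J$. The number of later queries is at most the number of leaves of $J$. So at most $Q_n$ queries matter, and this is also true for the root.

Draw $v$ uniformly from its ball. A given query violates (A) with probability at most $(X_n/R_n)^{14}=Q_n^{-1.12}$.

If it violates (B), the angle between $v-v^-$ and $u_j-v^-$ has sine at most $2W_n/X_{n-1}$. Since $|v-v^-|\le3R_n$, the point $v$ then lies within $6R_nW_n/X_{n-1}$ of a fixed line. This has probability at most
$$C(W_n/X_{n-1})^{13}\le CQ_n^{13(2/3-0.82/1.1)}\le CQ_n^{-1.02}.$$
For large $Q_0$, the union bound over $Q_n$ queries is less than $1$. ∎

**Lemma C.3.** *The values $F(t_i,u_i)$ and $\nabla F(t_i,u_i)$ do not depend on the waypoints chosen after query $i$ is answered. Moreover, $F(t_i,u_i)\ge2N$.*

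*Proof.* If $t_i\le\theta_i$, all relevant waypoints are already known. Otherwise, let $J$ be the smallest room containing both leaf $i$ and $t_i$, and let $n\ge1$ be its level. There are three cases.

1. *The time $t_i$ lies in a later child $I$ of $J$.* At that time, every tube born in $J$ is supported within $10R_{n-1}$ of $q_I$. This anchor is chosen after query $i$, so (A) gives $|u_i-q_I|\ge X_n\ge20R_{n-1}$.

2. *The time $t_i$ lies in a later corridor of $J$.* The corridor starts at the exit $v^-$ of a child. That exit is chosen after query $i$ is received, so $|u_i-v^-|\ge X_{n-1}$ by (A). Condition (B) then gives $|u_i-p(t_i)|>2W_n$.

3. *The time $t_i$ lies in the lead-out of $J$.* Condition (A) for the exit gives $|u_i-p(t_i)|\ge X_n>2W_{n+1}$.

In each case, all tubes born in $J$ vanish at the query. They are nonnegative, so their gradients vanish too.

Every older tube is governed by $J$ or by an ancestor of $J$. The anchor of that room is known, and hence so is the wide profile. The narrow profile has positive weight only in case 3 and only if $J$ governs the tube. It then vanishes at the query, because its width is at most $W_{n+1}$. This proves the first claim.

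In all cases, only tubes born by time $\theta_i$ contribute. So $\Phi(t_i,u_i)\le4(\theta_i+1)\le4N$ by (5), and $F(t_i,u_i)\ge2N$. ∎

### C.4 Proof of Theorem 4.1

Let $c_1,\dots,c_{16}$ be the vertices of a regular simplex in $\mathbb R^{15}$, centered at $0$, with inradius $\Lambda N$. Choose $\Lambda$ to be a large absolute constant. Where $F>0$, Lemmas B.2(b) and C.1 give
$$\max_i\langle\nabla F,y-c_i\rangle\ge b-CN+(\Lambda-C)N|\nabla F|\ge b+6N\ge F.$$
Also, $F\le CN$ at $0$ and at each $c_i$. Lemma B.1 therefore provides a function $f(y,h)$.

It remains to embed $f$ in $\mathcal E$. Translate so that $x_0=0$. By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $e_1,\dots,e_{15}$ and norm-one functionals $e_j^*$ with $e_j^*(e_l)=\delta_{jl}$. Set $y(x)=(e_j^*(x))_j$ and $Px=\sum_je_j^*(x)e_j$. Then $P$ is a projection of norm at most $15$.

Answer each query $x$ as if $h=0$, using the resisting oracle at $y(x)$. After all $T+1$ queries, choose a norm-one functional $g$ on $\ker P$ that vanishes on $x-Px$ for every query $x$. This is possible because $\dim\ker P\ge T+2$. Choose a unit vector $e\in\ker P$ with $g(e)=1$, and put $h(x)=g(x-Px)$.

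The objective $x\mapsto f(y(x),h(x))$ agrees with all the answers. It is $C$-smooth, because the map $x\mapsto(y(x),h(x))$ has norm at most $C$. It is $16$-star-convex with centers
$$x_i^\star=\sum_j(c_i)_je_j+\sqrt N\,e,\qquad\|x_i^\star\|\le CN.$$
The output has error at least $N$. Since $N=7Q_0(T+1)$, rescaling proves the theorem. ∎

For the first claim of Remark 4.2, use the objective $N\psi(F(y(x))/N)$. It satisfies (1) with $D=CN$, and it vanishes where $y=(3N+\frac12,\,p(3N+\frac12))$. For the second claim, use $F$ itself. It satisfies $F(0)-\inf F\le CN$, and $|\nabla F|\ge c$ at every query.

## Appendix D. Proofs for Fewer Centers

In this appendix, $u\in\mathbb R$, and $w\ge32$ is a fixed multiple of $8$. Put $M=w^2$ and $N=w^4$.

### D.1 Auxiliary lemmas

A *lattice path* is a sequence of integers with $p_0=0$ and $|p_{i+1}-p_i|\le1$. We call $(i,p_i)$ its cell in row $i$.

**Lemma D.1.** *Suppose that an opponent forbids cells one at a time, each in a row where the path has not yet been fixed. One can maintain a fixed prefix, of length at most the number of forbidden cells, that extends to arbitrarily long lattice paths avoiding all forbidden cells.*

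*Proof.* We maintain the invariant that, for every $r\ge1$, the first $r$ unfixed rows contain at most $r$ forbidden cells. After one more cell is forbidden, they contain at most $r+1$.

A nonempty finite set of reachable cells gains at least two elements in one step, before forbidden cells are removed. By induction, at least $1+2r-(r+1)\ge1$ cells are reachable after $r$ steps. So extensions exist.

If the invariant now fails, take the largest $r$ at which it fails, and fix an avoiding path through those $r$ rows. These rows contain $r+1$ forbidden cells, which pay for the added length. By maximality of $r$, the invariant holds again. ∎

**Lemma D.2.** *For $z\in\mathbb R^M$, let*
$$\vartheta_n=\tfrac\pi2S(3z_n-1),\qquad\lambda_n=\cos^2\vartheta_n\prod_{i<n}\sin^2\vartheta_i.$$
*Then $\sum_n\lambda_n\le1$. Along every unit direction in $z$, we have $\sum_n(|\lambda_n'|+|\lambda_n''|)\le C$.*

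*Proof.* Define a unit vector recursively by $v(\vartheta)=(\cos\vartheta_1,\ \sin\vartheta_1\,\tilde v)$, where $\tilde v=v(\vartheta_2,\dots,\vartheta_M)$ and the empty list gives $1$. Then $\lambda_n=v_n^2$.

Along a direction $\xi=(\xi_1,\tilde\xi)$ in $\vartheta$, induction gives
$$|v'|^2=\xi_1^2+\sin^2\vartheta_1\,|\tilde v'|^2\le|\xi|^2,$$
$$|v''|\le\xi_1^2+\sqrt{4\xi_1^2|\tilde v'|^2+|\tilde v''|^2}\le\xi_1^2+2|\tilde\xi||\xi|\le2|\xi|^2.$$
The chain rule and the Cauchy–Schwarz inequality finish the proof. ∎

### D.2 A chain of planar valleys

Given a lattice path, let
$$p(t)=w\sum_{i\ge0}(p_{i+1}-p_i)\,S(t/w-4-i).$$
For a scalar $z$, put $\sigma(z)=S(z+1/2)$ and define
$$\delta(t,z)=4\Big[\psi(t+w)-w^2\psi\big(t/w^2-1-\sigma(z)\big)\Big]\big(1-S(t/w^2-3)\big),$$
$$\Phi(t,u,z)=\delta(t,z)\,B\big(|u-p(t)|/w\big).$$

The bracket is nondecreasing in $t$ and in $z$. It is independent of $z$ for $t\le w^2$ and independent of $t$ for $t\ge3w^2$. Hence $0\le\Phi\le16w^2$ and $\partial_z\Phi\ge0$. Also, $\delta\ge w$ for $0\le t\le3w^2$.

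In the coordinates $(t,u,wz)$, we have $|\nabla\Phi|\le Cw$ and $\|\nabla^2\Phi\|\le C$. For each $z$, the function $\Phi$ is supported in a disc of radius $Cw^2$. It is admissible, because $p=0$ for $t\le4w$ and $|p(t)|\le t-3w$ afterward.

**Lemma D.3.** *If $|z|\le1/3$, then every point $(t,u)$ is regular or satisfies $\partial_z\Phi\ge cw^2$.*

*Proof.* For $t>3w^2$, we have $\partial_t\delta\le0$, so (R3) holds. For $0<t\le3w^2$, put $a=S(t/w^2-1-\sigma(z))$, and write $B$ for the value of the lateral cutoff. Then
$$|\partial_t\Phi-4(1-a)B|\le C|\partial_u\Phi|,\qquad|\partial_u\Phi|\ge|B'|,\qquad\partial_z\Phi=4w^2a\,\sigma'(z)B.$$
If $B\le1/8$, then (R3) holds. If $B\in[1/8,3/4]$, then (R1) holds. If $B\ge3/4$, then either $a\le1/3$ and (R2) holds, or $a>1/3$ and $\partial_z\Phi\ge cw^2$. ∎

Take $M$ lattice paths, with associated functions $\Phi_1,\dots,\Phi_M$. Let $H\ge32$ be a large absolute constant, and define
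$$F=\frac{HN}4+b(t,u)-\sum_n\lambda_n(z)\Phi_n(t,u,z_n)-Hw^2\sum_nS(z_n)+Y,\qquad Y=w^2\sum_n\psi(-z_n).\tag{7}$$
We use $(t,u,wz_1,\dots,wz_M)$ as Euclidean coordinates. Lemma D.2 gives $\|\nabla^2F\|\le C$ and $|\nabla F|^2\le CMw^2=CN$.

**Lemma D.4.** *The function $F$ satisfies (3) with three points of norm at most $CN$. At these points and at the origin, $F\le CN$.*

*Proof.* The sum $\sum_i\Phi_i\,\partial_{z_n}\lambda_i$ vanishes unless $z_n\in[1/3,2/3]$, and its absolute value is at most $Cw^2$. For large $H$, it is dominated by $Hw^2S'(z_n)$. We obtain three facts:

- $\partial_{z_n}F\le-w^2\psi'(-z_n)\le0$ everywhere.
- $\partial_{z_n}F=0$ for $z_n\ge1$.
- $\partial_{z_n}F\le-cw^2$ if $z_n\le-1/3$ or $z_n\in[1/3,2/3]$.

Let $g=\nabla_{(t,u)}F$ and $\gamma=\max_n|\partial_{z_n}F|$. We claim that
$$F>0\quad\Longrightarrow\quad|g|\ge c\ \text{ or }\ \gamma\ge cw^2.\tag{8}$$
By the third fact, we may assume that each $z_n$ lies in $(-1/3,1/3)$ or exceeds $2/3$.

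If some $z_n$ lies in $(-1/3,1/3)$, the first such index has $\lambda_n=1$. Then (8) follows from Lemmas D.3 and B.2(a).

Otherwise all weights vanish, $g=\nabla b$, and $F\le b-HN/4$. This is negative when $|u|<1$ and $0<t<2$. At all other points, Lemma B.2(a) with $\Phi=0$ gives $|g|\ge c$. This proves (8).

Let $a_1,a_2,a_3$ be the vertices of an equilateral triangle in the $(t,u)$-plane, centered at $0$, with inradius $\Lambda N$. Let $c_i$ have planar part $a_i$ and all $z$-coordinates equal to $z^\star=1+\Lambda w^2$. For fixed $\Lambda$, we have $|c_i|\le CN$, and $F\le CN$ at each $c_i$ and at $0$.

The first two facts and $\psi(x)\le x\psi'(x)$ give
$$\sum_n(z_n-z^\star)\,\partial_{z_n}F\ge Y+\Lambda w^2\gamma.$$
Adding the planar part, bounded by Lemma B.2(b), we get
$$\max_i\langle\nabla F,y-c_i\rangle\ge b+Y-CN+(\Lambda-C)N|g|+\Lambda w^2\gamma.$$
By (8), for a large absolute constant $\Lambda$, the right side is at least $b+Y+HN/4\ge F$ wherever $F>0$. ∎

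### D.3 Proof of Theorem 5.1

Take the least allowed $w$ with $w^3\ge64(T+1)$. Translate so that $x_0=0$, and fix the $(t,u)$-plane in $\mathcal E$. Divide the queries into stages of $w/8$ queries each. There are at most $M/8$ stages.

At the end of stage $n$, the oracle completes the $n$th lattice path. Only finitely many of its rows affect $\Phi_n$. It then chooses the direction of $z_n$ orthogonal to the plane, to the earlier directions, and to all queries so far. The remaining directions, including that of $h$, are chosen in the same way at the end, and the remaining paths are arbitrary. Dimension $M+T+4\le CT$ suffices.

A query in stage $n$ has $h=0$ and $z_i=0$ for all $i\ge n$. Near such a point, $\lambda_i=0$ for $i>n$. Since $S'(0)=\psi'(0)=0$, it remains to determine $\Phi_n$ and $\nabla\Phi_n$ at the query, and to ensure that $\partial_z\Phi_n=0$ there.

For $t<4w$, the lattice path is irrelevant and $\partial_z\Phi_n=0$. Otherwise, let $t/w\in[4+i,5+i)$. The oracle uses Lemma D.1 to forbid, one at a time, the at most seven cells of row $i+1$ within distance $3$ of $u/w$. It stops if that row is or becomes fixed. There are two outcomes.

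- *The row remains unfixed.* Then $|u-p(t)|>2w$ for every completion of the path. So $\Phi_n$ and its gradient vanish at the query.
- *The row is fixed.* Then $\Phi_n$ and its gradient are known at the query. At most $7w/8$ rows are fixed, so $t<(7w/8+4)w\le w^2$ and $\partial_z\Phi_n=0$.

Every answer is therefore consistent with the final function. At most $M/8$ of the coordinates $z_n$ are nonzero at any query, so there
$$F\ge HN/4-16w^2-HN/8\ge2N.$$
Lemmas D.4 and B.1 give error at least $cLD^2/N$. Since $N=w^4\le CT^{4/3}$, the theorem follows. ∎

### D.4 Proof of Proposition 5.2

In (7), delete the planar coordinates and the term $b$, and replace $\Phi_n$ by $w^2\sigma(z_n)$. The three facts in the proof of Lemma D.4 still hold.

Suppose again that each $z_n$ lies in $(-1/3,1/3)$ or exceeds $2/3$. The first index with $|z_n|<1/3$ now has $\partial_{z_n}F\le-cw^2$. If there is no such index, then $F<0$. So $F>0$ implies $\gamma\ge cw^2$, and (3) holds with the single center $(z^\star,\dots,z^\star)$.

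Take the least allowed $w$ with $w^2\ge8(T+1)$. After receiving query $n$, choose the direction of $z_n$ orthogonal to the earlier directions and to all queries so far. The answer then involves only the first $n$ directions, and $F\ge2N$ as before. Choose the remaining directions, including that of $h$, at the end.

By Lemma B.1, the error is at least $N$, while a minimizer lies within distance $\sqrt N$ of the starting point. The center lies within distance $CN\le CT\sqrt N$. Rescaling so that $\sqrt N$ becomes $d$ and the smoothness bound becomes $L$ completes the proof. ∎
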